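# Class-wise Density Ratio Classifier for Multi-dimensional Functional Data: From Bayes Rule to Random Guess

Claude

*Autonomous unpublished manuscript*

*Abstract:* A data function can be classified by comparing the densities of its first $J$ principal component scores, with each class using its own eigenfunctions. We ask whether this rule approaches the Bayes classifier as $J\to\infty$. For a broad family of non-Gaussian populations, the log density ratio converges to the true one if and only if the two principal subspaces merge in Hilbert–Schmidt norm. If their distance diverges, the misclassification risk tends to $1/2$, although all densities are known exactly. We give sharp eigenvalue conditions under which every, or some, sequence of truncation levels is guaranteed to work. For Whittle random fields with different potentials, the rule is consistent for 1D data, consistent only along subsequences for 2D data, and asymptotically a random guess for 3D data. Averaging over $J$ restores convergence in general exactly when the reference law is Gaussian.

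*Key words and phrases:* Bayes consistency; Functional classification; Multi-dimensional functional data; Principal angles; Surrogate density.

## 1 Introduction

Speech curves, brain slices and brain volumes are functional data on domains of dimension one, two and three. Such data have no Lebesgue density, so likelihood methods work with finitely many principal component scores. When the classes have different covariance functions, one must decide whose principal components to use.

One option is a single basis for both classes. Dai, Müller and Yao [8] assume common eigenfunctions, and Huang and Ruppert [13] project both classes on one basis. The population density ratios then converge by the martingale theorem. The other option is to let each class use its own basis, which amounts to comparing the surrogate densities of Delaigle and Hall [10]. Jacques and Preda [14] do this for clustering, and Bongiorno and Goia [5] for classification. The deep neural network classifier of Wang, Cao and Shang [16] also starts from class-specific Karhunen–Loève expansions. It is motivated by the expectation that the truncated log density ratio approximates the full one. Their theory assumes a common known basis, and they regard the general case as a technical extension.

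In this paper, we determine when that expectation holds for class-specific bases. The truncated ratio turns out to equal the true ratio plus a noise term that is asymptotically independent of the class label. The size of the noise is governed by the principal angles between the two truncation spaces. It can grow without bound, and then adding components destroys all discriminating power. This happens for every nontrivial pair in a standard model of 3D random fields.

Section 2 describes the Bayes classifier and Section 3 its class-wise approximation. Section 4 contains the main theorems. Section 5 gives three examples, including the dependence on dimension, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Functional Bayes classifier under class-specific bases

Let $X$ be a square integrable random element of $\mathbb H=L^2([0,1]^d)$, and let $Y$ be a uniform label in $\{+1,-1\}$. Given $Y=\pm1$, let $X$ have law $P_\pm$, mean $\mu_\pm$ and injective covariance operator $\Omega_\pm$. Fix decompositions
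$$
\Omega_+=\sum_{j\ge1}\lambda_j\,\psi_j\otimes\psi_j,\qquad \Omega_-=\sum_{j\ge1}\nu_j\,\varphi_j\otimes\varphi_j,
$$
with nonincreasing eigenvalues and orthonormal bases $(\psi_j)$ and $(\varphi_j)$.

We consider mutually absolutely continuous laws, written $P_+\sim P_-$, so that
$$
Q^*=\log (dP_+/dP_-)
$$
is finite. The Bayes classifier is $G^*=\operatorname{sign}Q^*$, with $\operatorname{sign}0=1$. Write $R(G)=\mathbb P(G(X)\ne Y)$ and $R^*=R(G^*)$. Since $\mathbb E(Y\mid X)=\tanh(Q^*/2)$,
$$
R(G)-R^*=\mathbb E\big[\tanh(|Q^*|/2)\,1\{G\ne G^*\}\big],\qquad \tfrac12-R^*=\tfrac12\,\mathbb E\tanh(|Q^*|/2). \tag{1}
$$

## 3 Class-wise density ratio classifier

An unlabelled function $x$ has two score vectors,
$$
\xi_J^+(x)=(\langle x,\psi_j\rangle)_{j\le J},\qquad \xi_J^-(x)=(\langle x,\varphi_j\rangle)_{j\le J}.
$$
As in [16], let $h_\pm^{(J)}$ be the density of $\xi_J^\pm(X)$ under $P_\pm$. That paper does not specify which vector to use for a new observation. Evaluating both densities at the same vector cannot work in general, because $h_+^{(J)}=h_-^{(J)}$ for any two centred Gaussian classes with equal eigenvalues. Following [5, 14], we evaluate each density at its own scores:
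$$
Q_{J,J'}(x)=\log h_+^{(J)}(\xi_J^+(x))-\log h_-^{(J')}(\xi_{J'}^-(x)),\qquad Q_J=Q_{J,J}.
$$
We call $\operatorname{sign}Q_J$ the class-wise density ratio (CDR) classifier and denote its risk by $R_J$. For a common ordered basis, $Q_J$ is the function $Q_J^*$ of [16].

Let $E_J^+$ and $E_J^-$ be the spans of the first $J$ eigenfunctions of the two classes, with orthogonal projections $\Pi_J^\pm$ and principal angles $\theta_{J1},\dots,\theta_{JJ}$. With $\|\cdot\|_2$ the Hilbert–Schmidt norm, put
$$
\Delta_J^2=\tfrac12\|\Pi_J^+-\Pi_J^-\|_2^2=\sum_{l\le J}\sin^2\theta_{Jl}.
$$
We also use the relative eigenvalue gaps and the corresponding average of the truncated ratios:
$$
g_J=\log\frac{\lambda_J}{\lambda_{J+1}},\qquad \bar Q_n=\frac{\sum_{J\le n}g_JQ_J}{\sum_{J\le n}g_J}.
$$

## 4 Bayes consistency of CDR

The closest earlier result is Proposition 5 of [5] (arXiv version). It treats a kernel version of the CDR classifier under exponential eigenvalue decay. Its condition (A.5) assumes that the decision stops changing once $J$ is large. We are not aware of an earlier criterion for convergence. The martingale theorem does not supply one, because the two densities belong to different filtrations.

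**Assumption 1** (Overlapping classes). $P_+\ne P_-$, $P_+\sim P_-$, and $N(0,\Omega_+)\sim N(0,\Omega_-)$.

**Assumption 2** (Reference law). $P_+\sim\rho$, where $\rho$ is the law of $\mu_++\sum_i\sqrt{\lambda_i}\,z_i\psi_i$. Here the $z_i$ are i.i.d. with mean zero, variance one, and a positive, absolutely continuous density $f$ satisfying $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.

Assumption 1 excludes perfect classification of the classes and of their centred Gaussian counterparts. Assumption 2 allows dependent scores, since it requires only equivalence to $\rho$. The density $f$ may be Gaussian, Laplace, logistic, or Student's $t$ with more than two degrees of freedom. Convergence in probability has the same meaning under $P_+$, $P_-$ and $\rho$.

**Theorem 4.1.** *Under Assumptions 1 and 2, let $J\to\infty$ along any subsequence.*

*(i) $Q_J\to Q^*$ in probability if and only if $\Delta_J\to0$. In that case $R_J\to R^*$.*

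*(ii) If $\Delta_J\to\infty$, then $R_J\to1/2$. More generally, the risk of $\operatorname{sign}(Q_{J,J'}-c_J)$ then tends to $1/2$ for all levels $J'=J'(J)\to\infty$ and all constants $c_J$.*

*(iii) Suppose $f$ is Gaussian. Let $N_J=\sum_{l\le J}\zeta_l\zeta_l'\sin\theta_{Jl}$, where the $\zeta_l,\zeta'_l$ are independent standard normal variables, independent of $X$. Then*
$$
R_J-R^*=\mathbb E\big[\tanh(|Q^*|/2)\,1\{N_J>|Q^*|\}\big]+o(1).
$$
*Moreover, $R_J\to R^*$ if and only if $\Delta_J\to0$, and $R_J\to1/2$ if and only if $\Delta_J\to\infty$.*

The criterion involves only the two covariance functions, even for non-Gaussian classes. The truncation condition in [16, Assumption 2] implies convergence in probability. For $Q_J$, it can therefore hold only if $\Delta_J\to0$.

One may hope to avoid failure by selecting $J$, for instance by data splitting. The next theorem says exactly when good levels are guaranteed to exist. Given $P_+$, call $P_-$ *admissible* if Assumption 1 holds.

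**Theorem 4.2.** *Let $P_+$ satisfy Assumption 2.*

*(i) $Q_J\to Q^*$ in probability for every admissible $P_-$ if and only if $\liminf_J g_J>0$.*

*(ii) If $\sum_Jg_J^2=\infty$, then $\liminf_JR_J=R^*$ for every admissible $P_-$.*

*(iii) If $\sum_Jg_J^2<\infty$, then for every $\varepsilon>0$ there is an admissible $P_-$ with $R^*<\varepsilon$ and $R_J\to1/2$.*

For $\lambda_j=\exp(-j^\alpha)$, all levels $J\to\infty$ work when $\alpha\ge1$. Only a subsequence is guaranteed when $1/2\le\alpha<1$. Complete failure is possible when $\alpha<1/2$, and for every power law $\lambda_j=j^{-a}$.

As with Fourier series, averages can converge when the partial sums do not.

**Theorem 4.3.** *Fix $f$ as in Assumption 2. Then $\bar Q_n\to Q^*$ in probability for all pairs satisfying Assumptions 1 and 2 with this $f$ if and only if $f$ is Gaussian. For any other $f$, there is a pair for which*
$$
\bar Q_n\to Q^*+\tfrac12\delta_f,\qquad \delta_f=\operatorname{Ent}\Big(\frac{z_1+z_2}{\sqrt2}\Big)-\operatorname{Ent}(z_1)>0,
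$$
*where $\operatorname{Ent}$ is differential entropy.*

For Gaussian $f$, the classifier $\operatorname{sign}\bar Q_n$ is thus Bayes consistent with no eigenvalue condition. This holds even when the risks of the rules being averaged tend to $1/2$.

## 5 Examples

### 5.1 Non-Gaussian functional data with dependent coefficients

Let $P_+\neq P_-$ both be equivalent to a nondegenerate Gaussian measure $P_0$, with finite Kullback–Leibler divergence $\mathrm{KL}(P_\pm\|P_0)$. In finite dimensions, replacing a law by the Gaussian with the same mean and covariance cannot increase its divergence from a Gaussian. Passing to the limit over projections gives $\mathrm{KL}(N(\mu_\pm,\Omega_\pm)\|P_0)<\infty$. By the Feldman–Hájek theorem, Assumptions 1 and 2 hold with Gaussian $f$.

By Girsanov's theorem, this covers diffusions $dX=b_\pm(X)\,ds+dB$, $X(0)=0$, with bounded drifts. The averaged classifier is consistent for all such pairs.

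### 5.2 Student's $t$ functional data with independent coefficients

Let the $z_i$ be standardized $t_5$ variables. Let $\pi$ exchange $2r-1$ and $2r+2\lfloor r^{1/3}\rfloor$ for each $r\ge1$, and fix all other indices. Take $P_+$ and $P_-$ to be the laws of
$$
\sum_i i^{-1}z_i\psi_i\qquad\text{and}\qquad m\psi_1+\sum_i\pi(i)^{-1}z_i\psi_i .
$$
Since $\sum_i\log^2(\pi(i)/i)<\infty$, Assumption 1 holds (see Section A.3). Also $\Delta_J^2\asymp J^{1/3}$, so $R_J\to1/2$ for every $m$, whereas $R^*\to0$ as $m\to\infty$.

These classes share the same set of eigenfunctions. The failure comes only from each class sorting them by its own eigenvalues.

### 5.3 Random fields on 1D, 2D and 3D domains

Let $d\le3$, let $H_0$ be the nonnegative Dirichlet Laplacian on $[0,1]^d$, and let $V_\pm\ge0$ be bounded measurable functions. Put
$$
H_\pm=H_0+V_\pm,\qquad \Omega_\pm=H_\pm^{-2}. \tag{2}
$$
These are the covariances of the Whittle fields, which solve $H_\pm X=\text{white noise}$. The operators $H_\pm$ have the same domain, and $H_-H_+^{-1}-I=(V_--V_+)H_+^{-1}$ is Hilbert–Schmidt. Hence $N(0,\Omega_+)\sim N(0,\Omega_-)$; see [4] for more general results of this kind. If $V_+-V_-$ is constant, the ordered eigenspaces coincide. Every other case is covered below.

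**Theorem 5.1.** *Suppose $V_+-V_-$ is not almost everywhere constant. For any choice of the ordered eigenbases:*

*(i) if $d=1$, then $\Delta_J=O(1/J)$;*

*(ii) if $d=2$, then $\liminf_J\Delta_J=0<\limsup_J\Delta_J$;*

*(iii) if $d=3$, then $\Delta_J^2\ge c\log J$ for some $c>0$ and all large $J$.*

For any classes with covariances (2) that satisfy Assumptions 1 and 2, Theorem 4.1 now gives the following.

| Domain | Does $Q_J\to Q^*$? | Risk of CDR |
|---|---|---|
| 1D | Yes | $R_J\to R^*$ |
| 2D | Only along subsequences | $\liminf R_J=R^*$; for Gaussian $f$, $\limsup R_J>R^*$ |
| 3D | Along no subsequence | $R_J\to1/2$ |

In this example $\Delta_J^2$ is the Anderson integral of the orthogonality catastrophe in physics [1]. Gebert, Küttler and Müller [11] prove logarithmic lower bounds for it in a growing box at fixed energy, for compactly supported nonnegative perturbations. Theorem 5.1 concerns a fixed box and growing energy, where the outcome depends on the dimension.

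## 6 Conclusion

Class-specific bases change the limit of the truncated log density ratio, and $\Delta_J$ determines how. For the 3D fields in Section 5.3, no diverging truncation levels and no thresholds prevent collapse to a random guess. A common basis avoids the problem, and so does averaging when the reference law is Gaussian.

The results concern population rules. They give no estimation rates, do not cover mutually singular classes, and do not contradict the common-basis theorem of [16]. The lower bound in three dimensions is only logarithmic, so the deterioration there may be slow.

## Appendix

Let $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}$ be the Hellinger distance. It does not increase under measurable maps and is weakly lower semicontinuous. We use three classical theorems.

- **Feldman–Hájek** [9, Theorem 2.25]. Two nondegenerate Gaussian measures are equivalent or singular. If their covariances are $\Omega_\pm$, they are equivalent exactly when $\Omega_\pm^{1/2}$ have the same range, this range contains the difference of the means, and $LL^*-I$ is Hilbert–Schmidt for $L=\Omega_-^{-1/2}\Omega_+^{1/2}$.
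- **Kakutani** [15]. Two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable.
- **Shannon–Stam** (see [6]). For a density $f$ with finite variance and entropy, $\delta_f\ge0$, with equality only if $f$ is Gaussian.

### A.1 Preliminary lemmas

Put $a_i=-\log\lambda_i$, $b_j=-\log\nu_j$ and $u_{ij}=\langle\psi_i,\varphi_j\rangle$. The matrix $(u_{ij}^2)$ is doubly stochastic. Let $\mathcal C_J=\{(i,j):\min(i,j)\le J<\max(i,j)\}$, so that $\sum_{\mathcal C_J}u_{ij}^2=2\Delta_J^2$. Write $\Pi(F)$ for the orthogonal projection onto a subspace $F$, and set
$$
F_J=\Omega_+^{1/2}E_J^-,\qquad \kappa_J=\tfrac12\log\det\big(\langle\varphi_i,\Omega_+\varphi_j\rangle\big)_{i,j\le J}+\tfrac12\sum_{i\le J}a_i .
$$

**Lemma A.1.** *Under Assumption 1:*

*(a) $\|\Pi(F_J)-\Pi_J^-\|_2\to0$;*

*(b) $K:=\sum_{i,j}u_{ij}^2(a_i-a_j)^2<\infty$;*

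*(c) $2|\kappa_J|\le\sum_{\mathcal C_J}u_{ij}^2|a_i-a_j|$, and $|\kappa_J|\le\varepsilon_J\Delta_J$ with $\varepsilon_J\to0$.*

*Proof.* By the closed graph theorem, $L$ and $L^{-1}$ are bounded. Put $T=L^*$ and $x_{ij}=(b_j-a_i)/2$. Then
$$
\langle\psi_i,T\varphi_j\rangle=u_{ij}e^{x_{ij}},\qquad \langle\psi_i,L^{-1}\varphi_j\rangle=u_{ij}e^{-x_{ij}}.
$$
The operator $T-L^{-1}=L^{-1}(LL^*-I)$ is Hilbert–Schmidt, so $\sum u_{ij}^2\sinh^2x_{ij}<\infty$. Both $|e^x-1|$ and $2|x|$ are at most $2|\sinh x|$. Hence $T-I$ is Hilbert–Schmidt and $K_0:=\sum u_{ij}^2(a_i-b_j)^2<\infty$.

(a) We have $F_J=TE_J^-$, so
$$
(I-\Pi_J^-)\Pi(F_J)=(I-\Pi_J^-)(T-I)\,\Pi_J^-T^{-1}\Pi(F_J).
$$
This tends to zero in Hilbert–Schmidt norm. For projections of equal finite rank, $\|\Pi-\Pi'\|_2^2=2\|(I-\Pi)\Pi'\|_2^2$, which gives (a).

(b) We first prove a version of the Hoffman–Wielandt inequality [12]. For real $a,b$,
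$$
(a-b)^2=2\iint_{s<t}\big(1\{a\le s,\ b>t\}+1\{b\le s,\ a>t\}\big)\,ds\,dt.
$$
If $m=\#\{i:a_i\le s\}$ and $n=\#\{j:b_j\le t\}$, double stochasticity gives
$$
\sum_{i\le m,\ j>n}u_{ij}^2\ge(m-n)_+=\#\{j:a_j\le s,\ b_j>t\}.
$$
The same holds with $a$ and $b$ exchanged. Integration yields $\sum_j(a_j-b_j)^2\le K_0$, and so $K\le4K_0$.

(c) By the min–max principle, the eigenvalues of the compression of $\Omega_+$ to $E_J^-$ are at most $\lambda_1,\dots,\lambda_J$. Thus $\kappa_J\le0$. For a unit vector $v$, Jensen's inequality gives $\log\langle v,\Omega_+v\rangle\ge-\sum_ia_i\langle v,\psi_i\rangle^2$. Summing over an eigenbasis of the compression,
$$
-2\kappa_J\le\sum_{i,j}u_{ij}^2\,a_i\,(1_{j\le J}-1_{i\le J})=\sum_{i,j}u_{ij}^2\,(a_i-a_J)(1_{j\le J}-1_{i\le J}).
$$
These sums converge absolutely by (b). On $\mathcal C_J$, the number $a_J$ lies between $a_i$ and $a_j$, which gives the first bound. The second follows by Cauchy–Schwarz, because $\sum_{\mathcal C_J}u_{ij}^2(a_i-a_j)^2\to0$ by dominated convergence. ∎

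In the next three lemmas, probabilities refer to $\rho$. Write $Z=(z_i)$ and $Z(v)=\sum_iz_i\langle v,\psi_i\rangle$, so that $\langle X-\mu_+,v\rangle=Z(\Omega_+^{1/2}v)$. For a finite-dimensional subspace $F$, let $Z_F=\sum_iz_i\Pi(F)\psi_i$. Finitely many of the vectors $\Pi(F)\psi_i$ span $F$, so $Z_F$ has a positive density $p_F$ on $F$. Put $\ell_F=\log p_F(Z_F)$.

**Lemma A.2.** *Under Assumptions 1 and 2, as $J,J'\to\infty$,*
$$
Q_{J,J'}=Q^*+S_{J,J'}+o(1)\quad\text{a.s.},
$$
*where $S_{J,J'}$ equals $\ell_{E_J^+}-\ell_{F_{J'}}$ plus a constant. The constant is $\kappa_J$ when $J'=J$. For $w\in L^1(\rho)$, bounded Lipschitz $\chi$, and any sequences $J'(J)\to\infty$ and $c_J$,*
$$
\mathbb E[w\,\chi(S_{J,J'}-c_J)]-\mathbb Ew\;\mathbb E\chi(S_{J,J'}-c_J)\to0. \tag{3}
$$

*Proof.* Let $r_\pm^{(J)}$ be the density of $\xi_J^\pm$ under $\rho$, and define
$$
S_{J,J'}=\log r_+^{(J)}(\xi_J^+)-\log r_-^{(J')}(\xi_{J'}^-).
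$$
Each of the two score sequences generates the Borel $\sigma$-field. Therefore
$$
(h_\pm^{(J)}/r_\pm^{(J)})(\xi_J^\pm)=\mathbb E[dP_\pm/d\rho\mid\xi_J^\pm]\to dP_\pm/d\rho\in(0,\infty)\quad\text{a.s.},
$$
which gives the expansion. The vectors $\xi_J^+$ and $\xi_J^-$ are affine images of $Z_{E_J^+}$ and $Z_{F_J}$. The Jacobians are $\prod_{i\le J}\lambda_i^{1/2}$ and $\det(\langle\varphi_i,\Omega_+\varphi_j\rangle)^{1/2}$. This identifies $S_{J,J'}$.

For (3), we may assume by approximation that $w$ depends only on $z_1,\dots,z_n$. For $v\in E_n^+$, the law $\rho_v$ of $X-v$ is equivalent to $\rho$. For either sign,
$$
\frac{r_\pm^{(J)}(\xi_J^\pm(X+v))}{r_\pm^{(J)}(\xi_J^\pm(X))}=\mathbb E[d\rho_v/d\rho\mid\xi_J^\pm]\to d\rho_v/d\rho\quad\text{a.s.}
$$
The two limits agree, so $S_{J,J'}(X+v)-S_{J,J'}(X)\to0$ a.s.

Let $X'$ be obtained from $X$ by resampling $z_1,\dots,z_n$. Given $X$, the difference $X'-X$ has a density on $E_n^+$. Fubini's theorem gives $S_{J,J'}(X')-S_{J,J'}(X)\to0$ a.s. Since $X'$ has law $\rho$ and is independent of $w(X)$, (3) follows. ∎

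We abbreviate $S_J=S_{J,J}$. For a Hilbert–Schmidt operator $B$, let $Z^B$ be the sequence with entries $z_i+\sum_j\langle\psi_i,B\psi_j\rangle z_j$. The series $\sum_jz_jB\psi_j$ converges in $\mathbb H$, so $Z^B(v)=Z(v+B^*v)$ a.s. for each $v$.

**Lemma A.3.** *There is $C=C(f)$ such that $d_H(Z^B,Z)\le C\|B\|_2$.*

*Proof.* We may assume $\|B\|_2\le1/2$. By lower semicontinuity, we may also assume that $B$ is an $n\times n$ matrix acting on the first $n$ coordinates. Write $I+B=e^A$ with $\|A\|_2\le2\|B\|_2$, and put $\Psi=\sqrt{f^{\otimes n}}$.

The square root of the density of $e^{tA}(z_i)_{i\le n}$ is $e^{-t\operatorname{tr}A/2}\Psi(e^{-tA}x)$. This is the orbit of $\Psi$ under a unitary group on $L^2(\mathbb R^n)$. Since $(1+|x|)\nabla\Psi\in L^2$, the function $\Psi$ lies in the domain of the generator. With $\phi=f'/f$, it follows that
$$
d_H^2(Z^B,Z)\le\big\|Ax\cdot\nabla\Psi+\tfrac12(\operatorname{tr}A)\Psi\big\|_{L^2}^2=\tfrac14\,\mathbb E\Big(\sum_{i,j}A_{ij}\{\phi(z_i)z_j+1_{i=j}\}\Big)^2 .
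$$
We have $\mathbb E\phi(z_1)=\mathbb Ez_1=0$ and $\mathbb E\phi(z_1)z_1=-1$. Terms with different index sets $\{i,j\}$ are therefore orthogonal. The expressions in braces have bounded second moments, so the right side is at most a constant times $\|A\|_2^2$. ∎

The next lemma is the main step. We perturb $Z$ so that one projection stays fixed while the other is dilated. Obtaining anti-concentration from a perturbation that barely changes the law is the method of Chatterjee [7].

**Lemma A.4.** *Let finite-dimensional subspaces $F,F'$ and constants $c$ vary along a sequence. Put $D=\|\Pi(F)-\Pi(F')\|_2$ and $W=\ell_F-\ell_{F'}-c$.*

*(a) If $W\to0$ in probability, then $D\to0$.*

*(b) If $D\to\infty$, then $|W|\to\infty$ in probability.*

*(c) If $F=E_J^+$ and $D\to0$, then $\ell_F-\ell_{F'}\to0$ in probability.*

*Proof.* Write $\Pi=\Pi(F)$ and $\Pi'=\Pi(F')$. Then $D^2=\|(I-\Pi')\Pi\|_2^2+\|(I-\Pi)\Pi'\|_2^2$. Parts (a) and (b) are symmetric in $F,F'$. We may thus assume that $B=(I-\Pi')\Pi$ satisfies $\beta:=\|B\|_2\ge D/\sqrt2$.

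The operator $\Theta=\Pi(I-\Pi')\Pi$ on $F$ satisfies $0\le\Theta\le I$ and $\operatorname{tr}\Theta=\beta^2$. For $t\ge0$,
$$
Z^{tB}_{F'}=Z_{F'},\qquad Z^{tB}_F=(I+t\Theta)Z_F .
$$
Let $W_t$ be $W$ evaluated at $Z^{tB}$, and put
$$
\gamma(t)=\log\det(I+t\Theta),\qquad \Lambda_t=e^{\gamma(t)}\,\frac{p_F((I+t\Theta)Z_F)}{p_F(Z_F)} .
$$
Then $\Lambda_t$ is the likelihood ratio of the law of $(I+t\Theta)^{-1}Z_F$ to the law of $Z_F$. Lemma A.3 gives
$$
W_t=W-\gamma(t)+\log\Lambda_t,\quad \mathbb E\Lambda_t=1,\quad \|\sqrt{\Lambda_t}-1\|_{L^2}\le Ct\beta,\quad d_H(W_t,W)\le Ct\beta. \tag{4}
$$

(a) Suppose $\beta\ge\beta_0>0$ along a subsequence. Fix $\tau,\eta>0$ and take $t=\tau/\beta^2$, so that $e^{\gamma(t)}\ge1+\tau$. The triangle inequality in $L^2$ gives
$$
\mathbb P(|W_t|>\eta)^{1/2}\le\mathbb P(|W|>\eta)^{1/2}+C\tau/\beta_0 .
$$
Hence $|W|$ and $|W_t|$ are both at most $\eta$ with probability at least $1-C^2\tau^2/\beta_0^2-o(1)$. On this event, $\Lambda_t\ge(1+\tau)e^{-2\eta}$. Using $\mathbb E\Lambda_t=1$ and letting $\eta\to0$, we obtain
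$$
1\ge(1+\tau)(1-C^2\tau^2/\beta_0^2).
$$
This is false for small $\tau$.

(b) Fix $x>0$ and an integer $m$. The function $\gamma$ is continuous, with $\gamma(0)=0$ and $\gamma(t)\ge t\beta^2/2$ on $[0,1]$. For large $\beta$, we can therefore choose $t_r=O(\beta^{-2})$ with $\gamma(t_r)=r(2x+3)$, for $r=1,\dots,m$. Since $t_r\beta\to0$, (4) gives
$$
\mathbb P(|W|\le x)\le\mathbb P(|W_{t_r}+\gamma(t_r)|\le x+1)+o(1)=\mathbb P(|W+\gamma(t_r)|\le x+1)+o(1).
$$
The $m$ events on the right are disjoint. Thus $\limsup\mathbb P(|W|\le x)\le1/m$ for every $m$.

(c) Once $D<1$, we have $F'=\{v+Av:v\in F\}$ for an operator $A:F\to F^\perp$. Its singular values are the tangents of the principal angles, so $\|A\|_2\to0$. Extend $A$ by zero on $F^\perp$.

Let $y=(Z(\psi_i+A\psi_i))_{i\le J}$, with density $p$, and let $z'=(z_i)_{i>J}$. Then $(y,z')=Z^{A^*}$ and
$$
\ell_{F'}=\log p(y)+\tfrac12\log\det(I+A^*A)=\log p(y)+o(1).
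$$
The vector $y-(z_i)_{i\le J}$ is a function of $z'$. Hence $e^{\ell_F}=\prod_{i\le J}f(z_i)$ is the conditional density of $y$ given $z'$. It follows that $p(y)e^{-\ell_F}$ is the likelihood ratio of the product of the laws of $y$ and $z'$ to their joint law. By Lemma A.3, both measures are within $C\|A\|_2$ of the law of $Z$. The ratio therefore tends to one in probability. ∎

### A.2 Proof of Theorem 4.1

(i) By Lemma A.1(a), $\|\Pi_J^+-\Pi(F_J)\|_2=\sqrt2\Delta_J+o(1)$. By Lemma A.2, $Q_J\to Q^*$ is equivalent to $S_J\to0$. This forces $\Delta_J\to0$, by Lemma A.4(a). The converse follows from Lemmas A.4(c) and A.1(c). Convergence of the risk follows from (1).

(ii) Comparing ranks gives $\|\Pi_J^--\Pi_{J'}^-\|_2^2=|J-J'|\le\|\Pi_J^+-\Pi_{J'}^-\|_2^2$. By the triangle inequality, $\|\Pi_J^+-\Pi_{J'}^-\|_2\ge\Delta_J/\sqrt2$. Lemmas A.1(a) and A.4(b) now show that $|S_{J,J'}-c_J|\to\infty$ in probability.

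Put $G_J=\operatorname{sign}(Q_{J,J'}-c_J)$ and $\chi(x)=\max(-1,\min(x,1))$. Since $Q^*$ is finite, $G_J-\chi(S_{J,J'}-c_J)\to0$ in probability. The function $w=d(P_+-P_-)/d\rho$ has mean zero, so (3) gives
$$
R(G_J)=\tfrac12-\tfrac14\,\mathbb E_\rho[wG_J]\to\tfrac12 .
$$

(iii) Here $\ell_F=-\|Z_F\|^2/2-(\dim F/2)\log2\pi$. For a symmetric finite-rank operator $A$ of trace zero, the Gaussian quadratic form $\langle Z,AZ\rangle$ has mean zero and variance $2\|A\|_2^2$. Lemma A.1(a) therefore gives
$$
S_J=U_J+\kappa_J+o_{L^2(\rho)}(1),\qquad U_J=\tfrac12\langle Z,(\Pi_J^--\Pi_J^+)Z\rangle. \tag{5}
$$
The nonzero eigenvalues of $\Pi_J^--\Pi_J^+$ are the nonzero numbers $\pm\sin\theta_{Jl}$. Thus $U_J$ has the law of $N_J$. This is the law of $\sigma_J\zeta$, where $\sigma_J^2=\sum_l\zeta_l^2\sin^2\theta_{Jl}$ and $\zeta$ is an independent standard normal variable. Moreover,
$$
\mathbb E\sigma_J^2=\Delta_J^2,\qquad \mathbb Ee^{-t\sigma_J^2}\le(1+2t\Delta_J^2)^{-1/2}\quad(t>0). \tag{6}
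$$

It suffices to treat subsequences along which $\Delta_J\to\Delta\in[0,\infty]$. If $\Delta=0$, both sides of the claimed formula tend to zero. If $\Delta=\infty$, then $\sigma_J\to\infty$ in probability by (6). Both sides then tend to $1/2-R^*$, by (ii) and (1).

If $0<\Delta<\infty$, (6) gives a further subsequence along which $\sigma_J$ converges in law to an a.s. positive limit. Then $N_J$ converges in law to a variable $N_\infty$ with a symmetric, everywhere positive density. Also $\kappa_J\to0$. By (3) and (5), under $(P_++P_-)/2$ the pair $(Q^*,Q_J)$ converges in law to $(Q^*,Q^*+N_\infty)$, with $N_\infty$ independent of $Q^*$. By (1), both sides of the formula tend to
$$
\mathbb E\big[\tanh(|Q^*|/2)\,1\{N_\infty>|Q^*|\}\big].
$$
Since $P_+\ne P_-$, this lies strictly between $0$ and $1/2-R^*$. The two equivalences follow. ∎

### A.3 Proof of Theorem 4.2

The gaps $g_J$ with $(i,j)\in\mathcal C_J$ sum to $|a_i-a_j|$. By Lemma A.1(b),
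$$
2\sum_Jg_J^2\Delta_J^2=\sum_{i,j}u_{ij}^2\sum_{J:(i,j)\in\mathcal C_J}g_J^2\le K<\infty .
$$
With Theorem 4.1(i), this proves (ii) and sufficiency in (i).

For the remaining claims, let $\pi$ be an involution of $\mathbb N$ with $\sum_i(a_i-a_{\pi(i)})^2<\infty$. Put $\nu_j=(1+2^{-j})\lambda_j$; the factor only serves to break ties. Let $P_-$ be the law of
$$
\mu_++m\psi_1+\sum_i\sqrt{\nu_{\pi(i)}}\,z_i\psi_i,\qquad m>0.
$$
Lemma A.3 in each coordinate and Kakutani's theorem give $P_-\sim\rho$. In the same way, $N(0,\Omega_-)\sim N(0,\Omega_+)$, so $P_-$ is admissible. Thresholding $\langle X,\psi_1\rangle$ shows that $R^*<\varepsilon$ for large $m$. Since $\varphi_j=\pm\psi_{\pi(j)}$,
$$
\Delta_J^2=\#\{i\le J:\pi(i)>J\}.
$$

If $\liminf g_J=0$, choose $J_{r+1}\ge J_r+2$ with $\sum_rg_{J_r}^2<\infty$. Let $\pi$ exchange $J_r$ and $J_r+1$. Then $\Delta_{J_r}=1$, which proves necessity in (i).

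If $\sum g_J^2<\infty$, then $\sum_r(a_{2r+2n}-a_{2r-1})^2<\infty$ for each fixed $n$. Choose $r_1<r_2<\cdots$ so that the part of this series with $r\ge r_n$ is at most $2^{-n}$. For $r_n\le r<r_{n+1}$, let $\pi$ exchange $2r-1$ and $2r+2n$. These pairs are disjoint, and $\sum_i(a_i-a_{\pi(i)})^2\le2$.

For $J\ge2(r_n+n)$, each of the $n$ integers $r\in(J/2-n,J/2]$ satisfies $2r-1\le J<\pi(2r-1)$. Hence $\Delta_J\to\infty$, and Theorem 4.1(ii) proves (iii). ∎

### A.4 Proof of Theorem 4.3

Let $s_n=\sum_{J\le n}g_J=\log(\lambda_1/\lambda_{n+1})$, which tends to infinity. Weighted averages of a null sequence therefore tend to zero. By Lemma A.2, it suffices to study $s_n^{-1}\sum_{J\le n}g_JS_J$.

*Gaussian $f$.* Put $A_n=\sum_{J\le n}g_J(\Pi_J^--\Pi_J^+)$. Then
$$
|\langle\psi_i,A_n\varphi_j\rangle|=|u_{ij}|\sum_{J\le n:\,(i,j)\in\mathcal C_J}g_J\le|u_{ij}|\,|a_i-a_j|,
$$
so $\|A_n\|_2^2\le K$. This is the argument behind the Birman–Solomyak bound for Lipschitz functions of operators [3]. Thus $\sum_{J\le n}g_JU_J$ has mean zero and variance at most $K/2$. Lemma A.1(c) gives $\sum_Jg_J|\kappa_J|\le K/2$. Dividing by $s_n$ and using (5) proves convergence.

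*Non-Gaussian $f$.* Take $P_+=\rho$ with $\mu_+=0$ and $\lambda_j=\nu_j=j^{-2}$. Set
$$
\varphi_{2r-1}=\frac{\psi_{2r-1}+\psi_{2r}}{\sqrt2},\qquad \varphi_{2r}=\frac{\psi_{2r-1}-\psi_{2r}}{\sqrt2},
$$
and let $P_-$ be the law of $\sum_iz_i\Omega_-^{1/2}\psi_i$. On the $r$th coordinate plane, $\Omega_+^{-1/2}\Omega_-^{1/2}=I+O(1/r)$. Lemma A.3 and Kakutani's theorem, applied plane by plane, give Assumption 1.

Let $f_t(y)=\sqrt2\,\mathbb Ef(\sqrt2y-tz_2)$ be the density of $(z_1+tz_2)/\sqrt2$, and put $t_r=(2r-1)/(2r)$. Complete planes cancel in $S_J$, so
$$
S_{2r}=0,\qquad S_{2r-1}=\log f(z_{2r-1})-\log f_{t_r}\Big(\frac{z_{2r-1}+t_rz_{2r}}{\sqrt2}\Big).
$$
Since $f'\in L^1$, the density $f$ is bounded and continuous. Hence $f_t(y)$ is bounded, positive and jointly continuous.

A density $p\le M$ with second moment at most one satisfies $\int p\log^2p\le C_M\int\sqrt p\le C_M\sqrt{2\pi}$. The independent variables $S_{2r-1}$ are thus bounded in $L^2$. By uniform integrability, their means tend to $\delta_f$, which is positive by the Shannon–Stam theorem. This quantity is known as the entropy jump [2].

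Finally, $g_J=2\log(1+1/J)$. The odd indices carry asymptotically half the weight, and $\sum g_J^2<\infty$. Chebyshev's inequality gives the limit $\delta_f/2$. ∎

### A.5 Proof of Theorem 5.1

Let $0\le V_\pm\le M$ and $V=V_+-V_-$. Denote the ordered eigenvalues of $H_0$ and $H_\pm$ by $\omega_j^0$ and $\omega_j^\pm$, so that $\omega_j^0\le\omega_j^\pm\le\omega_j^0+M$. For $m\in\mathbb Z^d$, put
$$
e_m(s)=\prod_{i=1}^d\sqrt2\sin(\pi m_is_i),\qquad \omega(m)=\pi^2|m|^2.
$$
The functions $e_m$ with $m\in\mathbb N^d$ form an orthonormal eigenbasis of $H_0$.

**Step 1: $d=1$.** This case is standard perturbation theory. The eigenvalue equations give $(\omega_i^+-\omega_j^-)u_{ij}=\langle V\psi_i,\varphi_j\rangle$. For large $J$ and $i\le J<j$, we have $\omega_j^--\omega_i^+\ge J(J+1-i)$. Bessel's inequality yields
$$
\Delta_J^2=\sum_{i\le J<j}u_{ij}^2\le M^2J^{-2}\sum_{i\le J}(J+1-i)^{-2}=O(J^{-2}).
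$$

**Step 2: a lower bound.** Since $V$ is not constant, there is $q\in\mathbb Z^d\setminus\{0\}$ with
$$
\hat V:=\int V(s)\prod_i\cos(\pi q_is_i)\,ds\ne0 .
$$
Fix a large constant $r_0$. Given $\omega\in[\omega_J^0,\omega_{J+1}^0]$, call $m\in\mathbb Z^d$ *good* if
$$
\min_i|m_i|\ge r_0,\qquad \omega(m)\le\omega-r_0,\qquad \omega(m+q)\ge\omega+r_0 .
$$
Let $m$ be good, and write $m'=m+q$ and $\Pi=\Pi_J^\pm$. We have $\|(H_\pm-\omega(m))e_m\|\le M$, and likewise for $m'$. Also $H_\pm\ge\omega$ on $\ker\Pi$, and $H_\pm\le\omega+M$ on the range of $\Pi$. Therefore
$$
\|(I-\Pi)e_m\|\le M/r_0,\qquad \|\Pi e_{m'}\|\le M/(r_0-M).
$$
Since $\Pi$ commutes with $H_\pm$,
$$
\begin{aligned}
(\omega(m)-\omega(m'))\langle e_m,\Pi e_{m'}\rangle
&=\langle\Pi e_m,V_\pm e_{m'}\rangle-\langle V_\pm e_m,\Pi e_{m'}\rangle\\
&=\langle e_m,V_\pm e_{m'}\rangle+O(M^2/r_0).
\end{aligned}
$$
Next, $e_me_{m'}=\prod_i\{\cos(\pi q_is_i)-\cos(\pi(2m_i+q_i)s_i)\}$. By the Riemann–Lebesgue lemma, $\langle e_m,Ve_{m'}\rangle\to\hat V$ as $r_0\to\infty$, uniformly over good $m$. Subtracting the identities for the two signs, we can fix $r_0$ independently of $J$ so that
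$$
|\langle e_m,(\Pi_J^+-\Pi_J^-)e_{m'}\rangle|\ge\frac{|\hat V|}{2(\omega(m')-\omega(m))}.
$$
Each matrix entry arises from at most $2^d$ values of $m$. Thus, for some $c>0$,
$$
\Delta_J^2\ge c\sum_{m\text{ good}}\big(|m+q|^2-|m|^2\big)^{-2}. \tag{7}
$$

**Step 3: $d=3$.** Take $\omega=\omega_J^0=\pi^2n$, so that $n\asymp J^{2/3}$. The orthogonal projection of $\mathbb Z^3$ onto the plane perpendicular to $q$ is a lattice $\Gamma$. Let
$$
\Gamma_n=\{y\in\Gamma:n-|y|^2\ge n^{2/3}\}.
$$
For $y\in\Gamma_n$, the line $y+\mathbb Rq$ contains a coset of $\mathbb Zq$ in $\mathbb Z^3$. It meets the ball $|x|^2\le n$ in a chord of length $2\sqrt{n-|y|^2}$, which exceeds $2|q|$ for large $n$. The last point $m=m(y)$ of that coset in the ball satisfies
$$
|m|^2\le n<|m+q|^2,\qquad |m+q|^2-|m|^2\le3|q|\sqrt{n-|y|^2}.
$$
Distinct $y$ give distinct $m$. Such a point can fail to be good in two ways.

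- One of $|m|^2$ and $|m+q|^2$ is within $r_0$ of $n$. By the divisor bound for sums of two squares, an integer $k$ has $O(k^{0.6})$ representations as a sum of three squares. This excludes $O(n^{0.6})$ points.
- Some $|m_i|<r_0$. Then $m$ lies in one of finitely many planar annuli of bounded width and radius $O(\sqrt n)$. This excludes $O(\sqrt n)$ points.

By (7), for some $c'>0$,
$$
\Delta_J^2\ge c'\sum_{y\in\Gamma_n}\frac1{n-|y|^2}-O(n^{0.6-2/3}).
$$
For $0<t\le n/2$, Gauss's lattice point estimate gives
$$
\#\{y\in\Gamma:t\le n-|y|^2<2t\}=c_\Gamma t+O(\sqrt n),\qquad c_\Gamma>0.
$$
Each dyadic $t\in[n^{2/3},n/2]$ therefore contributes at least a fixed positive amount to the sum. This proves (iii).

**Step 4: $d=2$, upper limit.** Put $q^\perp=(-q_2,q_1)$, fix an integer $t\ge r_0$, and let $m=tq+nq^\perp$. Then $|m+q|^2-|m|^2=(2t+1)|q|^2$ for every $n$.

Let $\omega$ be the midpoint of $\omega(m)$ and $\omega(m+q)$, and choose $J$ with $\omega_J^0\le\omega\le\omega_{J+1}^0$. For large $n$, the point $m$ is good. As $n\to\infty$ we have $J\to\infty$, so (7) gives $\limsup\Delta_J>0$.

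**Step 5: $d=2$, lower limit.** Fix a sign and put $\tilde V=V_\pm-\int V_\pm$ and $H=H_0+\tilde V$. Subtracting a constant changes neither the eigenfunctions nor their order. Let $(\omega_i,v_i)$ be the eigenpairs of $H$. For $m\in\mathbb N^2$, set
$$
\tau(m)=\langle e_m,|H-\omega(m)|\,e_m\rangle=\sum_i\langle e_m,v_i\rangle^2\,|\omega_i-\omega(m)|\le M .
$$

Given $\varepsilon>0$, choose a cosine polynomial $V'$ without constant term such that $\|\tilde V-V'\|_{L^2}\le\varepsilon$. Then $V'e_m=\sum_pc_pe_{m+p}$, where the coefficients and the finite set of nonzero vectors $p$ do not depend on $m$. Outside finitely many strips of bounded width, the function
$$
y_m=\sum_p\frac{c_p\,e_{m+p}}{\omega(m+p)-\omega(m)}
$$
is defined and has norm at most $\varepsilon$. For these $m$,
$$
(H-\omega(m))(e_m-y_m)=(\tilde V-V')e_m-\tilde Vy_m .
$$
Since $|e_m|\le2$ pointwise, this gives
$$
\tau(m)\le\|(H-\omega(m))(e_m-y_m)\|+\|(H-\omega(m))e_m\|\,\|y_m\|\le(2+2M)\varepsilon .
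$$
There are $O(x)$ points with $\omega(m)\le2x$, and $O(\sqrt x)$ of them lie in the strips. Hence
$$
\sum_{\omega(m)\le2x}\tau(m)=o(x)\qquad(x\to\infty). \tag{8}
$$

Now integrate the identity
$$
\|1(H\le\omega)-1(H_0\le\omega)\|_2^2=\sum_{m,i}\langle e_m,v_i\rangle^2\big(1\{\omega_i\le\omega\}-1\{\omega(m)\le\omega\}\big)^2
$$
over $\omega\in[0,x]$. The terms with $\omega(m)\le2x$ contribute $o(x)$, by (8). The other terms vanish unless $\omega_i\le x$. There are $O(x)$ such $i$, and for each of them $\|(H_0-\omega_i)v_i\|\le M$ gives
$$
\sum_{\omega(m)>2x}\langle e_m,v_i\rangle^2\le M^2/x^2 .
$$
These terms contribute $O(1)$, so the integral is $o(x)$ for both signs.

Consequently, there are levels $\omega\in[x/2,x]$ at which the two projections $1(H_\pm-\int V_\pm\le\omega)$ are within $o(1)$ of each other in Hilbert–Schmidt norm. Once this distance is below one, they have a common rank $J$ and equal $\Pi_J^\pm$. These ranks tend to infinity, so $\liminf\Delta_J=0$. ∎

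## References

[1] P. W. Anderson. Infrared catastrophe in Fermi gases with local scattering potentials. *Physical Review Letters*, 18:1049–1051, 1967.

[2] K. Ball, F. Barthe and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119:41–63, 2003.

[3] M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 47:131–168, 2003.

[4] D. Bolin and K. Kirchner. Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *arXiv:2101.07860*, 2021.

[5] E. G. Bongiorno and A. Goia. Classification methods for Hilbert data based on surrogate density. *Computational Statistics & Data Analysis*, 99:204–222, 2016. arXiv:1506.03571.

[6] E. A. Carlen and A. Soffer. Entropy production by block variable summation and central limit theorems. *Communications in Mathematical Physics*, 140:339–371, 1991.

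[7] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *The Annals of Probability*, 47:2140–2171, 2019.

[8] X. Dai, H.-G. Müller and F. Yao. Optimal Bayes classifiers for functional data and density ratios. *Biometrika*, 104:545–560, 2017.

[9] G. Da Prato and J. Zabczyk. *Stochastic Equations in Infinite Dimensions*. Second edition, Cambridge University Press, 2014.

[10] A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. *The Annals of Statistics*, 38:1171–1193, 2010.

[11] M. Gebert, H. Küttler and P. Müller. Anderson's orthogonality catastrophe. *Communications in Mathematical Physics*, 329:979–998, 2014.

[12] A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

[13] W. Huang and D. Ruppert. Copula-based functional Bayes classification with principal components and partial least squares. *arXiv:1906.00538*, 2019.

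[14] J. Jacques and C. Preda. Funclust: a curves clustering method using functional random variables density approximation. *Neurocomputing*, 112:164–171, 2013.

[15] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

[16] S. Wang, G. Cao and Z. Shang. Deep neural network classifier for multi-dimensional functional data. *arXiv:2205.08592*, 2022.
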